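# Unbiased PageRank from a single sampled matrix, at the Monte Carlo rate for every damping factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Direct sampling replaces the transition matrix by one sparse random matrix and reuses it in every PageRank iteration. With independent draws, this reuse biases the result and costs a factor $1/(1-c)$ in sample size, where $c$ is the damping factor. We ask whether either loss is inherent in sampling once, and show that neither is. Every $n\times n$ transition matrix has a random reweighted subgraph of out-degree at most $s$ whose personalized PageRank vectors are all exactly unbiased. Once $s$ exceeds a fixed power of $\log n$, the covariance of each is at most an absolute constant times that of $s$ independent random surfers. This bound does not depend on $n$ or $c$, and it is optimal up to the constant. The proof rests on an isoperimetric inequality for Markov chains. The construction uses exact PageRank values, so it determines what a stored sample can achieve but does not give a faster solver.

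**Keywords** PageRank · Direct sampling · Unbiased sparsification · Martingales

## 1 Introduction

PageRank scores a page by the probability that a random surfer ends there. Power iteration reads the whole transition matrix $P$ at each step, so it is attractive to replace $P$ by a sparse sample.

Liu, Li and Cheng [16] study two ways of doing this. *Direct sampling* draws one matrix $\tilde P$ with $E\tilde P=P$ and uses it throughout. *Adaptive sampling* draws a new matrix in each iteration. The two differ statistically: a product of independent unbiased samples is unbiased, but a power of one sample generally is not. A surfer who returns to a page meets the same sampling error again, and may return about $1/(1-c)$ times.

This raises the question: **can one sampled matrix give the guarantees of resampling?** We show that it can, if its entries are sampled dependently. For $s\ge C\log^{26}n$, we construct a random stochastic matrix with at most $s$ entries per row whose PageRank vectors satisfy

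$$E\tilde\pi_v=\pi_v,\qquad \operatorname{Cov}(\tilde\pi_v)\preceq \frac Cs\left(\operatorname{diag}\pi_v-\pi_v^{\top}\pi_v\right)$$

for every personalization vector $v$. Already for $s\ge C\log n$, this holds for any one prescribed $v$, or for all $v$ with an extra factor $\log^2n$. We assume nothing about reversibility, degrees or mixing. Throughout, $C$ denotes absolute constants.

Section 2 fixes notation and reviews earlier work. Section 3 gives the sampler and the main theorem, and Section 4 analyzes it. Section 5 gives worst-case instances, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related work

### 2.1 PageRank computation methods

Let $P$ be row-stochastic on $n\ge2$ pages, let $0<c<1$, and put $G=(I-cP)^{-1}$. For a probability row vector $v$, define

$$\pi_v=(1-c)vG,\qquad \Sigma_v=\operatorname{diag}\pi_v-\pi_v^\top\pi_v,\qquad G(v,a)=(vG)_a .$$

We identify a page with the point mass on it, and write $L=1+\frac12+\dots+\frac1n$.

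The surfer $(S_t)$ moves from page $a$ to page $b$ with probability $Q_{ab}=cP_{ab}$. With probability $Q_{aa^\dagger}=1-c$ it moves to an absorbing *terminal* copy $a^\dagger$. Thus $\pi_v$ is the law of its last page, and $G(v,a)$ is its expected number of visits to $a$. The probability of visiting $a$ from $x$ is $h(x,a)=G(x,a)/G(a,a)$, and

$$h(x,z)\ge h(x,a)\,h(a,z).\tag{1}$$

#### 2.1.1 Independent sampling

The endpoints of $s$ independent surfers estimate $\pi_v$ without bias and with covariance $\Sigma_v/s$ [4]. Drawing $s$ fresh links per row in each iteration does at least as well. Indeed, if surfer $j$ always follows the $j$th draw, the resampled estimate is the conditional expectation of the surfer estimate given the sampled matrices. Similarly, $s$ random spanning forests [20] meet this bound for all $v$. None of these estimates is the PageRank of one sparse matrix.

Liu et al. apply the element-wise sampler of Achlioptas and McSherry [1]. Their error bound contains the terms $(c\|P\|_F)^k$, which grow exponentially with the iteration number $k$ when $c\|P\|_F>1$.

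The sharpest results we know for one reused sample come from reinforcement learning. In our normalization, $\tilde O\big(1/((1-c)\varepsilon^2)\big)$ independent draws per row estimate $\pi_uf$ within $\varepsilon$, for all pages $u$ and a given $f\in[0,1]^n$. This is optimal for estimators that see only such draws [5, 14]. Our sample removes both the factor $1/(1-c)$ and the bias.

#### 2.1.2 Sparsification techniques

Spectral sparsifiers of directed graphs [2, 10] control errors in norms weighted by the stationary distribution. Converting these to a guarantee for one starting page loses a factor that depends on its stationary mass. Summaries that reproduce whole walks from any start must grow with the walk length [9].

The closest precedents for our update are due to Li and Schild [15] and to Bravo-Hermsdorff and Gunderson [8]. They reduce undirected graphs by deletions, contractions and reweightings that make the Laplacian pseudoinverse a martingale. We borrow this idea, together with rounding under linear constraints in the style of Beck and Fiala [6]. Our main new ingredient is Theorem 5, which controls the variance.

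## 3 A dependent sampling method for PageRank

### 3.1 Unbiased update of one row

Let $d_a$ be the number of nonzero entries in row $a$. Call a link $a\to b$ *light* if

$$\ell_b:=G(a,a)\,cP_{ab}\,(1-h(b,a))\le 2/d_a .$$

Fix an integer $q\geq1$. A *move* for row $a$ is a vector $\xi\in[-1,1]^n$ with three properties:

1. It is supported on at most $6q$ light links of $a$.
2. At least $q$ coordinates equal $1$, and at least $q$ equal $-1$.
3. The row vector $\delta_b=P_{ab}\xi_b$ satisfies

$$\sum_b\delta_b=0,\qquad \sum_b\delta_b\,G(b,a)=0.\tag{2}$$

The second equation keeps the probability of returning to $a$ unchanged. This makes PageRank exactly linear along the move.

**Lemma 1** *More than half of the links in each row are light. Adding $\pm\delta$ to row $a$ gives a stochastic matrix with no new links and at least $q$ fewer. Its PageRank vectors are $\pi_v\pm\Delta_v$, where*

$$\Delta_v=\Delta_v(a,\xi)=c\,G(v,a)\sum_b\delta_b\pi_b .$$

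*Moreover, $|\Delta_vf|\le12q/d_a$ for all $f\in[0,1]^n$.*

### 3.2 Approximating PageRank by one sample

The sampler applies moves with random signs. Lemma 6 supplies the distributions $\nu_a$ from which the moves are drawn.

**Algorithm 1: Dependent Direct Sampling**

1. Set $r=\lfloor s/q\rfloor$, and give each row a counter $D_a=\lceil d_a/q\rceil$.
2. While some counter exceeds $r$:
   - Choose a row $a$ with $D_a>r$, with probability proportional to $D_a^2$.
   - If currently $d_a>q(D_a-1)$, draw a move from the distribution $\nu_a$ of the current matrix and apply it with a fair sign.
   - Decrease $D_a$ by one.
3. Return the current matrix $\tilde P$.

We take $q=k+3$, in one of three settings.

| Setting | Vectors $v$ covered | $k$ | $\Lambda$ |
|---|---|---|---|
| (a) | all | $\lceil CL^{25}\rceil$ | $C$ |
| (b) | all | $2$ | $196L^2$ |
| (c) | one, fixed in advance | $2$ | $196$ |

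**Theorem 2** *Fix $P$, $c$ and a setting, and let $s\ge25qL$. Algorithm 1 returns a stochastic matrix $\tilde P$ with at most $s$ nonzero entries per row, such that $E\tilde P=P$ and $E\tilde\pi_v=\pi_v$ for all $v$. For every covered $v$,*

$$\operatorname{Cov}(\tilde\pi_v)\preceq\frac{C\Lambda}{s}\,\Sigma_v .\tag{3}$$

*For such $v$, every $f\in[0,1]^n$ and every $\varepsilon>0$,*

$$\Pr\big[|\tilde\pi_vf-\pi_vf|\ge\varepsilon\big]\le3\exp\left(-\frac{s\varepsilon^2}{C\big(\Lambda\,\pi_vf+(\Lambda+q)\varepsilon\big)}\right).\tag{4}$$

## 4 Theoretical analysis of the sampling method

Every choice of moves is unbiased, so the difficulty lies in the variance. A move in row $a$ contributes variance proportional to $G(v,a)^2$. The surfer's own variance counts page $a$ only $G(v,a)$ times. We show that the excess is confined to a few directions in each row, which a move can avoid.

### 4.1 Widths of a harmonic map

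A map $X$ from pages and terminals to $\mathbb R^m$ is *harmonic* if $\sum_bQ_{ab}(X(b)-X(a))=0$ at every page $a$. Sums involving $Q$ include the terminal successor. Define the *energy* and the *$k$-width* at $a$ by

$$\mathcal E_a(X)=\sum_bQ_{ab}|X(b)-X(a)|^2,\qquad J_a^k(X)=\min_{\dim F\le k}\sum_bQ_{ab}\operatorname{dist}\big(X(b)-X(a),F\big),$$

where $F$ ranges over linear subspaces. We write $J_a$ for the 2-width. For any linear map $T$,

$$J^k_a(TX)\le\|T\|J_a^k(X),\qquad J_a^{k+k'}(X+X')\le J_a^k(X)+J_a^{k'}(X').\tag{5}$$

Let $\tau$ be a stopping time no later than absorption, and let $w(x)$ be the expected number of visits to $x$ before $\tau$. Orthogonality of martingale increments gives

$$E|X(S_\tau)-X(S_0)|^2=\sum_xw(x)\,\mathcal E_x(X).\tag{6}$$

**Lemma 3** *For every starting law, every such $\tau$ and every harmonic $X$,*

$$\Big(\sum_a\big(w(a)J_a(X)\big)^{3/2}\Big)^{2/3}\le14\,E|X(S_\tau)-X(S_0)| .$$

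This is an analogue, for arbitrary jumps, of the Alexandrov–Krylov estimate for diffusions [13]. Related inequalities appear in [17, 19], and our proof follows Gromov's transport proof of the isoperimetric inequality. The principle that recurrence limits the local dimension of martingales also appears in Hino's work on fractals [12].

### 4.2 All personalization vectors at once

A *test family* is a finite list of starting pages $u_i$ and vectors $f_i\in\mathbb R^n$. The functions $V_i(a)=\pi_af_i$, $V_i(a^\dagger)=f_i(a)$ are harmonic. By (6), the total variance of the family is

$$\mathcal V:=\sum_if_i^\top\Sigma_{u_i}f_i=\sum_i\sum_xG(u_i,x)\,\mathcal E_x(V_i).\tag{7}$$

For each page $a$, define two harmonic maps:

$$Y^a=\big(G(u_i,a)\,V_i\big)_i,\qquad Z^a=\big(\sqrt{h(u_i,a)}\,V_i\big)_i .$$

The map $Y^a$ measures the effect of a move in row $a$. Since it changes with $a$, Lemma 3 does not apply directly. The next lemma overcomes this by cutting each path at its highest page in a random ranking. A related elimination argument appears in [18].

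**Lemma 4** *Take disjoint sets $\Gamma$ of at most $K$ pages, each with a distinguished page $g_\Gamma$. Then*

$$\sum_\Gamma\Big(\sum_{a\in\Gamma}G(g_\Gamma,a)\,J_a(Z^{g_\Gamma})\Big)^2\le196\,K^{2/3}L^2\,\mathcal V .$$

Singletons give setting (b). Because the exponent $2/3$ is below one, large groups of similar rows contribute little. This lets us remove the factor $L^2$.

**Theorem 5** *In each setting, every test family satisfies*

$$\sum_aJ_a^k(Y^a)^2\le\Lambda\mathcal V .$$

*In setting (c), every $u_i$ is replaced by the prescribed $v$ in the definitions of $Y^a$ and $\mathcal V$.*

### 4.3 Choice of the moves

A minimax argument turns Theorem 5 into a rule that works for all tests together.

**Lemma 6** *For every stochastic matrix, the rows with $d_a\ge24q$ have finitely supported distributions $\nu_a$ on their moves such that, for all covered $v$,*

$$\sum_{a:\,d_a\ge24q}d_a^2\;E_{\xi\sim\nu_a}\big[\Delta_v(a,\xi)^\top\Delta_v(a,\xi)\big]\preceq576\,q\Lambda\,\Sigma_v .$$

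### 4.4 Error of the PageRank approximation

Taking traces in (3) bounds the Euclidean error studied in [16]. In setting (a),

$$E\|\tilde\pi_v-\pi_v\|_2^2\le C/s\qquad\text{for every }P,\ c\text{ and }v.$$

Now take any $f_1,\dots,f_m\in[0,1]^n$ and $0<\varepsilon\le1$. A union bound in (4), over pages and tests, gives one reweighted subgraph of out-degree

$$O\big((\varepsilon^{-2}+\varepsilon^{-1}\log^{25}n)\log(nm)\big)$$

that preserves every $\pi_vf_j$ within $\varepsilon$.

## 5 Worst-case instances

We report no experiments. Two exactly solvable graphs show that the rate is optimal and that the sampler of [16] does not attain it.

### 5.1 Optimality of the rate

Let $n\ge2s+1$. Page $u$ links uniformly to all other pages, and each of those links only to itself. If a stochastic reweighted subgraph has row $p$ at $u$, with at most $s$ entries, then

$$\|\tilde\pi_u-\pi_u\|_2^2=c^2\Big(\|p\|_2^2-\frac1{n-1}\Big)\ge\frac{c^2}{2s}.$$

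Since $\operatorname{tr}\Sigma_u\le1$, no unbiased sampler can improve the factor in (3) below $c^2/(2s)$. Setting (a) is therefore optimal up to an absolute constant for $c\ge1/2$.

### 5.2 Failure of independent element-wise sampling

Take two complete digraphs with loops, each on $d\ge2$ pages. Choose pages $a_1,a_2$, one in each, and replace their loops by $a_1\to a_2$ and $a_2\to a_1$. Let $v$ be uniform on the first copy.

Let $x$ be the PageRank mass of the second copy, and let $y=\pi_v(a_1)-\pi_v(a_2)$. The balance equations give $(1-c)x=cy/d$ and $(d+2c)y=1-2cx$. For $1-c=d^{-2}$,

$$x=\frac{c}{2c^2+(1-c)d(d+2c)}\ge\frac16 .$$

All nonzero entries of $P$ are equal, so the sampler of [16] keeps each with the same probability. With $s$ expected entries per row, it drops $a_1\to a_2$ with probability $1-s/d$, and then reports $x=0$. To succeed with constant probability it must keep a constant fraction of the matrix.

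## 6 Conclusion

The bias of direct sampling and its dependence on the damping factor can both be removed while still sampling only once. A single sparse stochastic matrix can be unbiased for every personalization vector and match the covariance of independent surfers up to a constant.

Two questions remain open. We have not optimized the threshold $\log^{26}n$, and we do not know whether any threshold growing with $n$ is needed. We also claim no running-time bound for Algorithm 1, and a fast sampler with the same guarantees would be valuable.

## 7 Appendix

### Proof of Lemma 1

Since $G(a,a)=1+\sum_bcP_{ab}G(b,a)$, we have $\sum_b\ell_b=1-(1-c)G(a,a)\le1$. So fewer than $d_a/2$ links are not light.

The new entries are $P_{ab}(1\pm\xi_b)$. They are nonnegative and sum to one, and at least $q$ links vanish.

Let $e_a$ be the $a$th unit column vector. By (2), $\delta Ge_a=0$, so direct multiplication gives

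$$(I-cP\mp ce_a\delta)^{-1}=G\pm cGe_a\delta G .$$

This is the formula for $\Delta_v$.

Finally, $\pi_b$ is a mixture that gives weight $h(b,a)$ to $\pi_a$. Hence $|\pi_bf-\pi_af|\le1-h(b,a)$ for $f\in[0,1]^n$. Using $\sum_b\delta_b=0$ and $G(v,a)\le G(a,a)$, we get $|\Delta_vf|\le\sum_b|\xi_b|\ell_b\le12q/d_a$. □

### Proof of Lemma 3

At page $a$, put $y_b=Q_{ab}(X(b)-X(a))$, so that $\sum_by_b=0$. Let

$$B_a(X)=\sum_{b,b',b''}|y_b\wedge y_{b'}\wedge y_{b''}|,$$

where each term is the volume of the parallelepiped spanned by the three vectors. Summing over $b''$, then $b'$, then $b$ gives

$$B_a(X)\ge J_a^2(X)\,J_a^1(X)\,J_a^0(X)\ge J_a(X)^3.\tag{8}$$

Steps 1–3 treat maps into $\mathbb R^3$.

*Step 1: one page.* Let $\Omega\subset\mathbb R^3$ be a convex body with support function $\sigma_\Omega$. The sum $\sum_b\sigma_\Omega(y_b)$ is invariant under translation of $\Omega$, so place the centroid at the origin. The classical centroid inequality $\sigma_\Omega(-y)\le3\sigma_\Omega(y)$ [7] gives

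$$\omega(y):=\sigma_\Omega(y)+\sigma_\Omega(-y)\le4\sigma_\Omega(y).$$

Enclosing $\Omega$ in three slabs shows that $\operatorname{vol}(\Omega)\,|y\wedge y'\wedge y''|\le\omega(y)\omega(y')\omega(y'')$. Summing over triples,

$$\sum_b\sigma_\Omega(y_b)\ge\tfrac14\big(\operatorname{vol}(\Omega)\,B_a(X)\big)^{1/3}.\tag{9}$$

*Step 2: a convex function.* Put $\beta_a=w(a)B_a(X)^{1/3}$ and $A=\sum_a\beta_a^{3/2}$. We may assume $A>0$. Let $x_1,\dots,x_N$ be the distinct values of $X(a)$ with $\beta_a>0$. With $\mathbb B$ the unit ball, set

$$\alpha_j=\frac{\operatorname{vol}\mathbb B}{A}\sum_{a:\,X(a)=x_j}\beta_a^{3/2}.$$

For $t\in\mathbb R^N$, let $\varphi_t(p)=\max_j(\langle p,x_j\rangle-t_j)$. Let $\Omega_j\subset\mathbb B$ be the convex cell where index $j$ attains the maximum.

As in [3], minimize $\int_{\mathbb B}\varphi_t+\sum_j\alpha_jt_j$. This function is unchanged by adding a constant to all $t_j$, and it is coercive on $\{\min_jt_j=0\}$, so a minimizer exists. Its partial derivatives are $\alpha_j-\operatorname{vol}\Omega_j$. Thus $\operatorname{vol}\Omega_j=\alpha_j$ at the minimizer.

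For this $t$, define $\psi(x)=\max_{p\in\mathbb B}(\langle p,x\rangle-\varphi_t(p))$. It is convex and 1-Lipschitz, and $\psi(x_j)\le t_j$. Restricting the maximum to $\Omega_j$ gives

$$\psi(x)-\psi(x_j)\ge\sigma_{\Omega_j}(x-x_j).\tag{10}$$

*Step 3: summation along the walk.* Telescoping gives

$$\sum_aw(a)\sum_bQ_{ab}\big(\psi(X(b))-\psi(X(a))\big)=E\big[\psi(X(S_\tau))-\psi(X(S_0))\big]\le E|X(S_\tau)-X(S_0)| .$$

Each page contributes a nonnegative amount, by Jensen's inequality. If $\beta_a>0$, then (9), (10) and $\operatorname{vol}\mathbb B\ge1$ show that $a$ contributes at least $\frac14\beta_a^{3/2}A^{-1/3}$. Hence

$$\big\|\big(w(a)B_a(X)^{1/3}\big)_a\big\|_{3/2}\le4E|X(S_\tau)-X(S_0)|.\tag{11}$$

*Step 4: general dimension.* Let $T$ be a $3\times m$ standard Gaussian matrix, and write $B=B_a(TX)$. A standard Gaussian $3\times3$ determinant has mean absolute value $\sqrt{8/\pi}$ and second moment $6$. So $EB=\sqrt{8/\pi}\,B_a(X)$, and $EB^2\le6B_a(X)^2$ by Minkowski's inequality. Hölder's inequality and (8) give

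$$EB^{1/3}\ge\frac{(EB)^{5/3}}{(EB^2)^{2/3}}\ge\tfrac12B_a(X)^{1/3}\ge\tfrac12J_a(X).$$

Apply (11) to $TX$ and average over $T$, using convexity of the norm and $E|Ty|\le\sqrt3|y|$. The resulting constant is $8\sqrt3<14$. □

### Proof of Lemma 4

Rank the pages uniformly at random, and let $\mathbb E$ denote expectation over the ranking. Let $\tau_z$ be the first time the surfer is absorbed or stands on a page that outranks $z$. Define:

- $\eta_z(g)$, the probability of visiting $z$ before $\tau_z$, starting from $g$;
- $w_z(x)$, the expected number of visits to $x$ before $\tau_z$, starting from $z$.

We use three facts:

$$G(g,a)=\sum_z\eta_z(g)w_z(a),\qquad \mathbb E\sum_z\eta_z(g)\le L,\qquad \mathbb E\sum_zh(u,z)w_z(x)\le L\,G(u,x).\tag{12}$$

For the first, split each path from $g$ to $a$ at the first visit to its highest-ranked page.

For the second, fix a trajectory. Its $j$th distinct page outranks all earlier ones with probability $1/j$.

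For the third, $h(u,z)w_z(x)$ is the expected number of times $t$ at which $S_t=x$, page $z$ has been visited, and no page since that first visit outranks $z$. Fix the trajectory and $t$, and list its distinct pages reading backwards from $t$. A page $z$ that is counted outranks all pages before it in this list. On average there are at most $L$ such pages.

Now put $x_{z,a}=w_z(a)J_a(Z^z)$. By (1), $h(u_i,z)\ge h(u_i,g)\eta_z(g)$. So (5) gives $\sqrt{\eta_z(g)}\,J_a(Z^g)\le J_a(Z^z)$. For $g=g_\Gamma$, the first two facts and Cauchy–Schwarz yield

$$\Big(\sum_{a\in\Gamma}G(g,a)J_a(Z^g)\Big)^2\le\Big(\mathbb E\sum_z\sqrt{\eta_z(g)}\sum_{a\in\Gamma}x_{z,a}\Big)^2\le L\,\mathbb E\sum_z\Big(\sum_{a\in\Gamma}x_{z,a}\Big)^2 .$$

For each $z$, Hölder's inequality, disjointness of the sets, Lemma 3 and (6) give

$$\sum_\Gamma\Big(\sum_{a\in\Gamma}x_{z,a}\Big)^2\le K^{2/3}\Big(\sum_ax_{z,a}^{3/2}\Big)^{4/3}\le196K^{2/3}\sum_i\sum_xh(u_i,z)\,w_z(x)\,\mathcal E_x(V_i).$$

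Sum over $z$, and apply the third fact and (7). □

### Proof of Theorem 5

*Setting (c).* Here $Y^a=G(v,a)X$ with $X=(V_i)_i$. Apply Lemma 3 from $v$ until absorption. Then use $\|\cdot\|_2\le\|\cdot\|_{3/2}$ and $E|X(S_\tau)-X(S_0)|^2\le\mathcal V$.

*Setting (b).* Put $\gamma_a=G(a,a)J_a(Z^a)$. By (5), and by Lemma 4 for singletons,

$$J_a(Y^a)\le\gamma_a,\qquad \sum_a\gamma_a^2\le196L^2\mathcal V.\tag{13}$$

*Setting (a).* Let $\theta=L^{-2}$ and $K=\lceil L^{24}\rceil$. Call two pages *close* if each is visited from the other with probability at least $\theta/4$.

*Step 1: removing crowded rows.* Set aside the rows with $\gamma_a^2\le\mathcal V/n$. They contribute at most $\mathcal V$. By (13), the others fall into $O(L)$ *levels*, within each of which $\gamma_a$ varies by a factor of at most two.

As long as possible, remove a group $\Gamma$ of $K$ pairwise close rows from one level, and pick $g_\Gamma\in\Gamma$. For $a\in\Gamma$, closeness, (1) and (5) give

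$$G(g_\Gamma,a)\,J_a(Z^{g_\Gamma})\ge(\theta/4)^{3/2}\gamma_a .$$

By Lemma 4, the removed rows contribute at most

$$\sum_\Gamma\sum_{a\in\Gamma}\gamma_a^2\le\frac2K\sum_\Gamma\Big(\sum_{a\in\Gamma}\gamma_a\Big)^2\le392\,(4/\theta)^3K^{-1/3}L^2\mathcal V\le C\mathcal V .$$

Let $U$ be the set of remaining rows. For $a\in U$, define

$$N_a=\{z\in U:h(a,z)>\theta/2\},\qquad R_a=\{z\in N_a:h(z,a)>1/2\}.$$

Both sets contain $a$. By (1), the pages of $R_a$ are pairwise close, so $R_a$ has fewer than $K$ pages in each level. Thus $|R_a|\le k-2$ for a suitable $k=\lceil CL^{25}\rceil$.

*Step 2: distant sources.* Write $Y^a=Y^a_{\rm near}+Y^a_{\rm far}$, where $Y^a_{\rm near}$ keeps the coordinates with $h(u_i,a)\ge\theta$. By (5) and (13),

$$\sum_aJ_a(Y^a_{\rm far})^2\le\theta\sum_a\gamma_a^2\le196\mathcal V.\tag{14}$$

*Step 3: nearby sources.* Start the surfer at $a\in U$. Let $\tau$ be the first time $t\ge1$ at which it is in $N_a$ or absorbed. Let $m_a(x)$ be its expected number of visits to $x$ before $\tau$, and let $\mathcal A$ be the event $S_\tau\notin R_a$.

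Given $\mathcal A$, the surfer never returns to $a$ with probability at least $1/2$. The probability of never returning is $1/G(a,a)$, so $\Pr[\mathcal A]\le2/G(a,a)$.

Put $X=Y^a_{\rm near}$, and let $F$ be spanned by the vectors $X(z)-X(a)$ for $z\in R_a$. By optional stopping, $X(b)-X(a)$ equals $E[(X(S_\tau)-X(a))1_{\mathcal A}\mid S_1=b]$ modulo $F$. Cauchy–Schwarz, (6) and $G(u_i,a)\le G(a,a)$ now give

$$J_a^{k-2}(X)^2\le\Pr[\mathcal A]\;E|X(S_\tau)-X(a)|^2\le2\sum_{i:\,h(u_i,a)\ge\theta}\ \sum_xG(u_i,a)\,m_a(x)\,\mathcal E_x(V_i).\tag{15}$$

*Step 4: bounded overlap.* Fix a page $u$, and let $U_u=\{a\in U:h(u,a)\ge\theta\}$. We claim that, for every page $x$,

$$\phi(x):=\sum_{a\in U_u}G(u,a)\,m_a(x)\le2G(u,x).\tag{16}$$

We may assume $U_u\neq\emptyset$. Run the surfer from $u$. Each visit to a page $a\in U_u$ opens an excursion, which closes at the next visit to $N_a$ or at absorption. Then $\phi(x)$ is the expected sum, over visits to $x$, of the number of open excursions.

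At time $t$, consider the open excursions that began strictly before $t$. If there are any, call the latest of them the *leader*. All of them were open at the time the leader began.

Whether an excursion is the leader depends only on the path since it began. Let $\kappa(a,x)$ be the expected number of visits to $x$ at which a given excursion from $a$ is the leader. The Markov property gives

$$\phi(x)\le1_{\{x\in U_u\}}G(u,x)+\sum_{a\in U_u}\phi(a)\kappa(a,x).\tag{17}$$

The sum $\sum_{a\in U_u}G(u,a)\kappa(a,x)$ is the expected number of visits to $x$ that have a leader. It is therefore at most $G(u,x)$.

If $x\in U_u$, such a visit follows a visit to some $a$ with $x\notin N_a$, that is, with $h(a,x)\le\theta/2$. Apply the strong Markov property at the first visit to such a page. The sum is then at most $(\theta/2)G(x,x)\le G(u,x)/2$.

Let $\lambda=\max_{a\in U_u}\phi(a)/G(u,a)$. Inequality (17) on $U_u$ gives $\lambda\le1+\lambda/2$, so $\lambda\le2$. Applying (17) outside $U_u$ completes the proof of (16).

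By (15), (16) and (7),

$$\sum_{a\in U}J_a^{k-2}(Y^a_{\rm near})^2\le4\mathcal V .$$

With (14) and (5), the rows of $U$ contribute at most $400\mathcal V$. Together with Step 1, this proves setting (a). □

### Proof of Lemma 6

Fix a test family and a row $a$ with $d=d_a\ge24q$. Let $F$ attain $J=J_a^k(Y^a)$. For each link put $y_b=Q_{ab}(Y^a(b)-Y^a(a))$, and let $y_b^\perp$ be its component orthogonal to $F$.

Fewer than $d/4$ links have $|y_b^\perp|>4J/d$, and more than $d/2$ are light. So we can choose $6q$ light links with $|y_b^\perp|\le4J/d$. On vectors $\xi\in[-1,1]^{6q}$ indexed by them, impose these homogeneous linear conditions:

- the two equations (2), and $\sum_b\xi_b=0$;
- orthogonality of $\sum_b\xi_by_b$ to $F$;
- orthogonality of $\xi$ to the top $q$ right singular vectors of the matrix with columns $y_b^\perp$.

There are at most $3+k+q=2q$ conditions. A vertex $\xi$ of the resulting polytope therefore has at most $2q$ coordinates in $(-1,1)$. Its coordinates sum to zero, so at least $q$ equal $1$ and at least $q$ equal $-1$. Thus $\xi$ is a move.

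The squared $(q+1)$th singular value is at most $q^{-1}\sum_b|y_b^\perp|^2\le96J^2/d^2$, and $|\xi|^2\le6q$. Hence

$$\sum_i\big(\Delta_{u_i}(a,\xi)f_i\big)^2=\Big|\sum_b\xi_by_b^\perp\Big|^2\le576\,qJ^2/d^2 .$$

By Theorem 5, these moves satisfy

$$\sum_ad_a^2\sum_i(\Delta_{u_i}f_i)^2\le576\,q\Lambda\mathcal V.\tag{18}$$

For distributions $\nu=(\nu_a)$ and a page $u$, let $M_u(\nu)$ be the left side of the inequality in Lemma 6 minus its right side. The sets of moves are compact, so the tuples $(M_u(\nu))_u$ form a compact convex set.

Take positive semidefinite matrices $(\Theta_u)_u$ of total trace one. Writing each as a sum of matrices $ff^\top$ produces a test family. By (18), some $\nu$ has $\sum_u\operatorname{tr}(\Theta_uM_u(\nu))\le0$. The minimax theorem gives one $\nu$ that works for all such tuples, so $M_u(\nu)\preceq0$ for every $u$. By Carathéodory's theorem, its supports can be taken finite.

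For general $v$, use

$$(\Delta_vf)^2\le\sum_uv_u(\Delta_uf)^2,\qquad \sum_uv_u\Sigma_u\preceq\Sigma_v .$$

In setting (c), apply the same argument to the single matrix $M_v(\nu)$. □

### Proof of Theorem 2

We have $r\ge24L\ge\max(24,\ln n)$ and $qr\ge s/2$. A move is made only when $d_a>q(D_a-1)\ge qr$, so Lemma 6 applies. The invariant $d_a\le qD_a$ shows that the final degrees are at most $s$.

The number of steps is deterministic. By Lemma 1, the current matrix and its PageRank vectors $\pi_v^{(j)}$ are martingales. This proves unbiasedness.

*One step.* Let $\rho_j=\sum_{a:D_a>r}D_a^2$ after $j$ steps. A row that would be moved has $D_a\le2d_a/q$. Lemma 6 therefore gives

$$E\Big[\big(\pi_v^{(j+1)}f-\pi_v^{(j)}f\big)^2\,\Big|\,\text{past}\Big]\le\frac{2304\,\Lambda}{q\rho_j}\;f^\top\Sigma_v^{(j)}f.\tag{19}$$

*The schedule.* Put $W=\sum_j1/\rho_j$, summed over all steps. The sequence of chosen rows depends only on the counters. We can generate it with independent clocks, letting row $a$ ring at rate $D_a^2$ while $D_a>r$.

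If $T_a$ is the last ring of row $a$, then $W=E[\max_aT_a\mid\text{schedule}]$. By Jensen's inequality,

$$Ee^{r^2W/2}\le\sum_aEe^{r^2T_a/2}\le n\prod_{D>r}\Big(1-\frac{r^2}{2D^2}\Big)^{-1}\le ne^r\le e^{2r}.$$

Hence $EW\le4/r$ and $\Pr[W>6/r]\le e^{-r}$.

*Covariance.* Let $g(x)=(f(x)-\pi_vf)^2$, so that $f^\top\Sigma_v^{(j)}f\le\pi_v^{(j)}g$. Given the whole schedule, the signs are still fair, so $\pi_v^{(j)}g$ still has mean $\pi_vg=f^\top\Sigma_vf$. Summing (19) gives

$$\operatorname{Var}(\tilde\pi_vf)\le\frac{2304\,\Lambda}q\,EW\cdot f^\top\Sigma_vf\le\frac{C\Lambda}s\,f^\top\Sigma_vf ,$$

which is (3).

*Tails.* Freedman's inequality [11] states that a martingale with $M_0=0$, increments bounded by $B$ and predictable variation $\langle M\rangle$ satisfies

$$\Pr\big[\exists j:\ |M_j|\ge\varepsilon,\ \langle M\rangle_j\le\sigma^2\big]\le2\exp\Big(-\frac{\varepsilon^2}{2\sigma^2+2B\varepsilon}\Big).$$

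Take $M_j=\pi_v^{(j)}f-\pi_vf$ with $f\in[0,1]^n$. We may assume $\varepsilon\le1$. Lemma 1 gives $B\le12/r\le24q/s$.

Until $|M_j|$ first reaches $\varepsilon$, we have $f^\top\Sigma^{(j)}_vf\le\pi_v^{(j)}f\le\pi_vf+\varepsilon$. On the event $W\le6/r$, (19) then bounds the predictable variation at that time by $C\Lambda(\pi_vf+\varepsilon)/s$. The complementary event has probability at most $e^{-r}\le e^{-s/(2q)}$. Adding the two bounds gives (4). □
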